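# Chaos and its critical connectivity in the activity–energy model of neuronal cultures with slow recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyukin et al. described developing neuronal cultures by a planar map for network activity and energy. In their simulations, seemingly chaotic bursts appear as the connectivity $z$ grows and then vanish again. We ask whether the map is really chaotic and at which connectivity its chaos ends. We answer both questions when the energy recovery rate $\varepsilon$ is sufficiently small, the other parameters being fixed. The critical connectivity $\overline z_4$ is the one at which a network with no energy left has branching ratio one. Above $\overline z_4$, every active orbit has negative Lyapunov exponents. Under an explicit instability condition, there is an interval of connectivities ending at $\overline z_4$ in which almost every orbit either settles at a saturated state or has a positive exponent of order $\varepsilon\log(1/\varepsilon)$, with a coefficient that we compute. The first alternative is impossible if a full energy store can pay for activating the whole network. This chaos is produced by the switch in the energy balance. We also establish a second mechanism that never uses the switch. On an open set of parameters, whose closure contains the limiting stability boundary of the steady state, every sequence of interburst intervals from a range of width of order $1/\varepsilon$ is realized by an orbit.

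## Author Summary

A neuronal culture that recovers slowly alternates between long silences and short bursts. With only two variables, one might expect a model of this cycle to settle into a stable rhythm. We show that a published model can fail to do so. A slight change in the timing of a burst changes the energy it leaves behind, and the following silence converts this into a much larger change in the timing of the next burst. We give conditions under which this amplification occurs in every cycle. For slow recovery, it stops once the network is connected densely enough to stay active with an empty energy store.

## Introduction

Depletion and recovery of a resource is a common explanation of population bursts. Tyukin, Iudin, Iudin, Tyukina, Kazantsev, Muhina and Gorban [14] reduced it to a two-dimensional map with two distinctive features. Transmission remains possible at zero energy, and a Heaviside switch charges the cost of activity only when that cost can be met. They classified the equilibria and found the connectivities at which these are born. They also observed numerically a Neimark–Sacker bifurcation, then apparently chaotic motion, and finally a return to regular motion. The chaos was not proved, and no formula or mechanism was given for its disappearance.

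Several lines of work bear on this question. In planar differential equations, a silence followed by a burst is described by an entry–exit function [4], which leads to criteria for periodic relaxation oscillations [8]. Delayed loss of stability also occurs in maps [1]. A geometric theory of slow–fast maps is available near normally hyperbolic manifolds [9] and near discretized transcritical points [5], but these local results do not decide whether a whole cycle is stable. Chaotic bursting in a discontinuous neuron map was studied in [3], where the fast subsystem is itself a chaotic Lorenz-type map. In the model of [14], by contrast, activity at fixed energy converges monotonically.

Discretization can split a connecting orbit and so create chaos [6]. The closest mechanism to ours was described by Muñoz, Nuño and Meacci [11] for a contagion map. They attribute its chaos to the dependence of an outbreak on its phase relative to the time steps, in a regime where the outbreak occupies one or two steps.

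In this work we prove that phase dependence makes the full two-dimensional model of [14] chaotic, for slow recovery and in the parameter regions specified below. This includes regimes in which a burst is spread over arbitrarily many steps. Just below an explicit connectivity, and under an instability condition, we determine the fate of almost every orbit and the asymptotics of the Lyapunov exponent. Above that connectivity all active orbits have negative exponents.

Results introduces the model, states four propositions and relates them to the simulations in [14]. Methods collects conventions and one quoted theorem. Conclusion lists what remains open, and the Appendix contains the proofs.

## Results

### Model

**Mean-field map.** The model of [14] is

$$
\begin{aligned}
q_{t+1}&=1-(1-p\sigma(E_t))^{zq_t},\\
E_{t+1}&=(1-\varepsilon)E_t+\varepsilon\overline E-rq_t\,\mathcal H(E_t-rq_t),
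\end{aligned}\tag{1}
$$

where $\sigma(E)=\frac12(\tanh(wE-\underline E)+1)$ and $\mathcal H$ is the Heaviside function, with $\mathcal H(0)=1$. Here $q_t$ is the fraction of active neurons and $E_t$ is the energy. The parameters satisfy $p,\varepsilon\in(0,1)$ and $z,r,w,\underline E,\overline E>0$.

We measure activity by its cost $m=rq$, and put

$$
\lambda(E)=-z\log(1-p\sigma(E)),\qquad \ell=\log\lambda,\qquad f(m,E)=r\big(1-e^{-\lambda(E)m/r}\big).
$$

Thus $\lambda(E)$ is the branching ratio at low activity. The derivative $\ell'$ is positive and independent of $z$. Model (1) becomes the map $F$ given by

$$
m_{t+1}=f(m_t,E_t),\qquad E_{t+1}=E_t+\varepsilon(\overline E-E_t)-\chi_tm_t,\qquad \chi_t=\mathcal H(E_t-m_t).\tag{2}
$$

It preserves the set of active states $\Omega=(0,r]\times[0,\overline E]$. Step $t$ is *paid* if $\chi_t=1$ and *unpaid* otherwise. If $\lambda(E)>1$, the increasing concave map $f(\cdot,E)$ has a unique positive fixed point $M(E)$, which attracts $(0,r]$.

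Let $DF^n$ be the product of the Jacobians of the branches used by an orbit. Its upper and lower top Lyapunov exponents, $\Lambda^+$ and $\Lambda^-$, are the upper and lower limits of $n^{-1}\log\|DF^n\|$. The topological entropy $h(F)$ is defined through $(n,\delta)$-separated sets. In the coordinates $(\log m,E)$, the Jacobian of one step is

$$
J_t=\begin{pmatrix}\psi_t&\psi_t\ell'(E_t)\\-\chi_tm_t&1-\varepsilon\end{pmatrix},\qquad
\psi_t=\frac{\lambda(E_t)m_t/r}{e^{\lambda(E_t)m_t/r}-1}\in(0,1).\tag{3}
$$

**Slow recovery.** Two values of the connectivity matter:

$$
\overline z_2=\frac{-1}{\log(1-p\sigma(\overline E))},\qquad
\overline z_4=\frac{-1}{\log(1-p\sigma(0))}.\tag{4}
$$

The first is the threshold for sustained activity found in [14]. The second is new, and its index continues the numbering of that paper. For $z>\overline z_2$, define $E_c<\overline E$ by $\lambda(E_c)=1$. Then $E_c>0$ exactly when $z<\overline z_4$. Set

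$$
\alpha=\ell'(E_c),\qquad \Delta=\alpha-\frac1{2r}-\frac1{\overline E-E_c},\qquad
\Delta_0=\ell'(0)-\frac1{2r}-\frac1{\overline E}.
$$

Thus $\Delta_0$ is the value of $\Delta$ at $z=\overline z_4$.

For $\overline z_2<z<\overline z_4$ and small $\varepsilon$, there is a steady state with $E=E_c+O(\varepsilon)$ and $m=\varepsilon(\overline E-E)$. At this state, (3) has non-real eigenvalues and determinant $1+\varepsilon(\overline E-E_c)\Delta+O(\varepsilon^2)$. The state is therefore stable if $\Delta<0$ and unstable if $\Delta>0$. The equation $\Delta=0$ is the limiting Neimark–Sacker boundary.

Silences are described by an entry–exit function. For $b<E_c$, define $A(b)\in(E_c,\overline E)$ and $T(b)$ by

$$
\Phi(A(b))=\Phi(b),\qquad \Phi(E)=\int_{E_c}^E\frac{\ell(x)\,dx}{\overline E-x},\qquad
T(b)=\log\frac{\overline E-b}{\overline E-A(b)}.\tag{5}
$$

Both functions are smooth and strictly decreasing. A silence that starts at energy $b$ lasts about $T(b)/\varepsilon$ steps and ends near energy $A(b)$.

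**Chaos below the critical connectivity.** Our main result is the following.

**Proposition 1.** *Fix $p,r,w,\underline E,\overline E$ with $\Delta_0>0$. There are $z_*\in(\overline z_2,\overline z_4)$ and $C>0$ with the following property. For every $z\in(z_*,\overline z_4)$ and every $\varepsilon<\varepsilon_0(z)$, there is a set $\mathcal B\subset\Omega$ with nonempty interior such that:*

1. *If $\overline E\ge r$, then $\mathcal B$ has full Lebesgue measure. If $\overline E<r$, then almost every orbit starting outside $\mathcal B$ converges to $(M(\overline E),\overline E)$.*

2. *Every orbit starting in $\mathcal B$ satisfies*
$$
\Big|\Lambda^\pm-\frac{\varepsilon}{T(0)}\log\frac\Gamma\varepsilon\Big|\le C\varepsilon,\qquad
\Gamma=\frac{4\alpha\Delta E_c^3}{3\overline E}.\tag{6}
$$

3. *Along these orbits area expands on average:*
$$\liminf_{n\to\infty} n^{-1}\log\det DF^n\ge\varepsilon\overline E\Delta/2.$$

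4. *The entropy satisfies $h(F)\ge\dfrac{\varepsilon}{T(0)}\log\dfrac\Gamma\varepsilon-C\varepsilon$.*

The proof is given in the Appendix.

No small values of $\varepsilon$ are excluded, so there are no windows of stable periodic bursting. The condition on $\Delta_0$ is sharp apart from the case of equality: if $\Delta_0<0$, the steady state is stable just below $\overline z_4$. The coefficient $1/T(0)$ is asymptotic to $\overline E/(2E_c)$ and diverges as $z\uparrow\overline z_4$.

The mechanism is as follows. Each burst demands slightly more energy than is stored. As activity decays, the switch pays those costs that still fit into the remainder, as in a greedy expansion in a non-integer base [13]. Almost no energy is left, so successive bursts have nearly the same size. Nevertheless, the *derivative* of the remainder with respect to the phase of the burst stays away from zero. The next silence multiplies this derivative by a factor of order $1/\varepsilon$.

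**Contraction above the critical connectivity.** Beyond $\overline z_4$ there are no silences, and the amplification is lost.

**Proposition 2.** *Fix any $p,r,w,\underline E,\overline E$ and any $z>\overline z_4$. For all sufficiently small $\varepsilon$, every orbit in $\Omega$ satisfies $\Lambda^+\le\log(1-\varepsilon)$.*

The proof is given in the Appendix. When $\Delta_0>0$, Propositions 1 and 2 identify $\overline z_4$ as the exact supremum of the connectivities at which positive exponents occur in $\Omega$ for arbitrarily small $\varepsilon$.

**Chaos without the switch.** One may suspect that all the chaos in (1) comes from the discontinuity. To test this, consider the smooth map

$$F_0(m,E)=(f(m,E),E-m),\qquad E\in\mathbb R.$$

A *free burst from* $A>E_c$ is an orbit $(m_t,E_t)_{t\in\mathbb Z}$ of $F_0$, with $m_t>0$, that tends to $(0,A)$ as $t\to-\infty$. Let $G_-(A)$ and $G_+(A)$ be the least and greatest final energies $E_\infty$ of such bursts. For a planar flow, the analogous numbers would coincide. We say that an orbit has an *onset* at level $m_*$ at time $t$ if $m_{t-1}<m_*\le m_t$.

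**Proposition 3.** *Let $\overline z_2<z<\overline z_4$, and suppose that*

$$G_-(A(b))<b<G_+(A(b))\quad\text{for some }b\in(0,E_c).\tag{7}$$

*Then there are $m_*,c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. For every sequence of integers $n_j$ with $|\varepsilon n_j-T(b)|\le c_0$, some orbit of (2) has only paid steps and has its onsets at level $m_*$ exactly at the times $n_1,n_1+n_2,\dots$. Moreover,*

$$\liminf_{\varepsilon\to0}\frac{h(F)}{\varepsilon\log(1/\varepsilon)}\ge\frac1{T(b)}.$$

**Proposition 4.** *Fix $p,w,\underline E$, and consider the triples $(z,r,\overline E)$ with $\overline z_2<z<\overline z_4$. Those satisfying (7) form an open set $\mathcal P$. Furthermore:*

1. *$\mathcal P$ contains almost every triple with $\Delta>0$ and $G_+(A(0))>0$.*
2. *The closure of $\mathcal P$ contains every triple with $\Delta=0$.*

Both proofs are given in the Appendix. The conditions in statement 1 say that the steady state is unstable and that some burst following complete exhaustion leaves energy to spare. These are the circumstances in which one would expect a smooth relaxation cycle. Unlike Proposition 1, these two results do not assert that the chaotic orbits attract a set of positive measure.

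### Comparison with published simulations

The parametric portraits in [14] use $p=0.1$, $w=1.5$, $\overline E=4$, $\underline E\in[1,3]$ and $r\in\{1,1.5,10\}$. The inequality $-(1-x)\log(1-x)\le x$ gives

$$\ell'(0)\ge2w(1-\sigma(0))>2.6,$$

whereas $1/(2r)+1/\overline E\le0.75$. Hence $\Delta_0>0$ for all these values. Formula (4) gives $\overline z_4\approx83$ for $\underline E=1$ and $\overline z_4\approx555$ for $\underline E=2$.

For $r=1$ and $r=1.5$, Proposition 1 gives a positive exponent for almost every initial state. For $r=10$, it allows chaos to coexist with the saturated equilibrium, and multiple attractors were reported in [14] for this value. This comparison is qualitative. Those simulations use $\varepsilon=0.05$, which we do not claim is small enough for our results.

## Methods

### Conventions

We write $L=\log(1/\varepsilon)$. The symbol $o(1)$ refers to $\varepsilon\to0$ with the other parameters fixed. Some estimates involve a second small quantity $a$, which is always chosen before $\varepsilon$. Constants multiplying powers of $a$ are independent of $a$, while constants in estimates as $\varepsilon\to0$ may depend on it.

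We repeatedly use that $f$ increases in both variables and that, for $0<m\le r$,

$$
(1-e^{-\lambda(E)})m\le f(m,E)\le\lambda(E)m,\qquad \log f(m,E)=\log m+\ell(E)+O(m).\tag{8}
$$

### Unstable curves

Propositions 3 and 4 use the strong unstable manifold theorem in the following form [2, 7]. Suppose a real-analytic planar map $F_0$ has a fixed point with multipliers $1$ and $\mu>1$. Then there is an analytic curve $P(u)$ through this point, with $P'(0)$ a prescribed $\mu$-eigenvector, such that $F_0(P(u))=P(\mu u)$. It depends analytically on parameters. The orbits that approach the fixed point geometrically in backward time are exactly the sequences $P(\mu^tu)$.

## Conclusion

For slow recovery and $\Delta_0>0$, positive Lyapunov exponents in the activity–energy model end at the connectivity at which an exhausted network becomes able to sustain activity. The switch creates the chaos just below this value, and the residual efficacy $p\sigma(0)$ fixes the value itself. A second, smooth mechanism gives positive entropy arbitrarily close to the limiting Neimark–Sacker boundary.

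We have not estimated $z_*$ or $\varepsilon_0$. It also remains open whether the entropy is positive, for small $\varepsilon$, throughout the region $\Delta>0$, $\overline z_2<z<\overline z_4$.

## Appendix. Proofs of technical statements

### Bursts without recovery

**Lemma 1.** *Let the parameters range over a compact set on which $z>\overline z_2$. Let $b=E_c-a$ with $a>0$ small, and let $A=A(b)$. Then $A=E_c+a+O(a^2)$, and every free burst from $A$ satisfies*

$$
m_t=(A-E_t)\Big[\big(\tfrac\alpha2+O(a)\big)(E_t-b)+\tfrac13\alpha\Delta a^2+O(a^3)\Big],\tag{9}
$$

$$E_\infty=b-\tfrac23\Delta a^2+O(a^3).\tag{10}$$

*Proof.* Put $y=E-E_c$. The expansion of $A$ holds because $\Phi$ has a nondegenerate minimum at $E_c$. With $\gamma=(\alpha-1/r)/2$, define an approximate first integral

$$
I(m,E)=e^{\gamma y}m+U(E),\qquad U(E)=\int_{E_c}^Ee^{\gamma(x-E_c)}(\lambda(x)-1)\,dx.
$$

Taylor expansion in $m$ gives

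$$
R:=I\circ F_0-I=\tfrac12e^{\gamma y}m^2\Big[\lambda'-\frac{\lambda^2}r-\gamma(\lambda+1)\Big]+O(m^3).
$$

The bracket vanishes at $E_c$, so $R/m^2$ is a smooth function vanishing at $(0,E_c)$. For $|y|\le2a$ and $m=O(a^2)$, it follows that

$$R=O(am^2),\qquad \partial_mR=O(am),\qquad \partial_ER=O(m^2).\tag{11}$$

Next,

$$
\frac{U'}{(\overline E-E_c)\Phi'}=e^{\gamma y}\,\frac{e^\ell-1}{\ell}\Big(1-\frac y{\overline E-E_c}\Big)=1+\Delta y+O(y^2).
$$

Therefore $U'-(\overline E-E_c)\Phi'=\alpha\Delta y^2+O(|y|^3)$. Since $\Phi(A)=\Phi(b)$,

$$U(A)-U(b)=\tfrac23\alpha\Delta a^3+O(a^4).$$

The divided difference $V(E)=(U(A)-U(E))/(A-E)$ thus has $V(b)=\frac13\alpha\Delta a^2+O(a^3)$. For $|y|\le2a$ we have $U''=\alpha+O(a)$, and hence $V'=\alpha/2+O(a)$.

Consider a time $t$ with $E_t\ge E_c-2a$. We have $A-E_t=\sum_{s<t}m_s$ and $m_{s+1}-m_s\le(\lambda(A)-1)m_s$. Summing gives

$$
m_t\le Ca(A-E_t),\qquad \sum_{s<t}m_s^2\le Ca(A-E_t)^2.\tag{12}
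$$

By (11), $I(m_t,E_t)=U(A)+O(a^3(A-E_t))$. Equivalently,

$$e^{\gamma y_t}m_t=(A-E_t)\big(V(E_t)+O(a^3)\big),$$

which gives (9) at time $t$. Positivity of $m_t$ now forces $E_t\ge b-Ca^2$, so $E_{t+1}\ge E_c-2a$ as well. Thus (9) and (12) hold for all $t$. Finally, $m_t$ is summable, and letting $t\to\infty$ in (9) gives (10). $\square$

A *limiting burst from* $A$ is a two-sided solution of (2) with $\varepsilon=0$ and $m_t>0$ that tends to $(0,A)$ as $t\to-\infty$. In this definition, either value of $\chi_t$ is allowed when $E_t=m_t$.

Whenever $z$ is taken close to $\overline z_4$, we require $1-e^{-\lambda(0)}\ge3/5$. By (8), this ensures

$$m_{t+1}\ge\tfrac35m_t.\tag{13}$$

**Lemma 2.** *Let $\Delta_0>0$, let $a=E_c>0$ be small, and let $A=A(0)$. Every limiting burst from $A$ has a first unpaid step $\tau$, and*

$$E_\tau\le m_\tau=\tfrac23\alpha\Delta a^3(1+O(a)),\qquad \sum_t\chi_tm_t=A,\qquad\sum_tm_t=A+O(a^2).$$

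*Suppose that $(\xi_t,v_t)\to(1,0)$ as $t\to-\infty$ and*

$$\xi_{t+1}=\psi_t\big(\xi_t-\ell'(E_t)v_t\big),\qquad v_{t+1}=v_t+\chi_tm_t\xi_t.\tag{14}$$

*Then $v_t\to v_\infty=\frac23\Delta a^2(1+O(a))$ as $t\to\infty$.*

*Proof.* *The orbit.* Until its first unpaid step the burst is free. Its energy remains nonnegative, whereas (10) with $b=0$ is negative. So $\tau$ exists. By (9),

$$m_t\asymp(A-E_t)(E_t+a^2),\qquad t\le\tau.\tag{15}$$

Together with $E_\tau\le m_\tau$, this gives $E_\tau=O(a^3)$. Then (9) gives the stated value of $m_\tau$.

After $\tau$ the energy is $O(a^3)$, so $m_{\tau+j}\le m_\tau(1-ca)^j$ for some $c>0$. If $E_t\le2m_t$, then $E_{t+1}\le m_t\le2m_{t+1}$, whether or not the step is paid. Hence $E_t\to0$, and both sums follow.

*The variation up to $\tau$.* Let $\mu=\lambda(A)$. As $t\to-\infty$, we have $v_t=\sum_{s<t}m_s\xi_s$ and $v_t/m_t\to1/(\mu-1)$. Multiply the solution by $\mu-1=\alpha a(1+O(a))$, so that $g_t=v_t/m_t$ tends to $1$ in backward time. Put

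$$
\bar g=\sup_{t\le\tau}|g_t|<\infty,\qquad \kappa_t=\lambda(E_t)-1+\gamma m_t=O(a),\qquad
W_t=e^{\gamma y_t}(m_t\xi_t-\kappa_tv_t).
$$

The number $W_t$ is $dI$ evaluated on the tangent vector $(m_t\xi_t,-v_t)$. For $t<\tau$, therefore, $W_{t+1}-W_t$ is $dR$ evaluated on that vector. Since $m_t\xi_t=O(|W_t|+a|v_t|)$, estimate (11) yields

$$|W_{t+1}|\le(1+Cam_t)|W_t|+C\bar ga^2m_t^2.$$

Also $W_t\to0$ as $t\to-\infty$. By (12),

$$|W_t|\le C\bar ga^3(A-E_t)^2,\qquad t\le\tau.$$

Using (15), we obtain

$$
\sum_{t<\tau}\frac{|W_t|}{m_t}\le C\bar ga^3\sum_{t<\tau}\frac{E_t-E_{t+1}}{(E_t+a^2)^2}
\le C\bar ga^3\int_0^\infty\frac{dE}{(E+a^2)^2}=C\bar ga.
$$

For $t<\tau$ we have $v_{t+1}=(1+\kappa_t)v_t+e^{-\gamma y_t}W_t$ and $m_{t+1}=\lambda(E_t)m_t(1+O(m_t))$. Consequently,

$$|g_{t+1}-g_t|\le C\bar gm_t+C|W_t|/m_t.$$

Summation gives $|g_t-1|\le C\bar ga$ for $t\le\tau$. Thus $\bar g\le2$ for small $a$, and

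$$v_\tau=m_\tau(1+O(a)),\qquad \xi_\tau=\kappa_\tau g_\tau+O(|W_\tau|/m_\tau)=O(a).$$

*The variation after $\tau$.* As long as $|v_s|\le2m_\tau$ for $\tau\le s\le t$, equation (14) gives $|\xi_s|\le Ca+C(s-\tau)m_\tau$ in the same range. Hence

$$
|v_{t+1}-v_\tau|\le\sum_{s=\tau}^t\chi_sm_s|\xi_s|
\le CaE_\tau+Cm_\tau^2\sum_{j\ge0}j(1-ca)^j\le C'am_\tau.
$$

By induction this holds for all $t\ge\tau$. So $v_t$ converges to $m_\tau(1+O(a))$. Dividing by $\mu-1$ completes the proof. $\square$

### Silences and resets

**Lemma 3.** *Let $\overline z_2<z<\overline z_4$. Take a sequence $\varepsilon\to0$ and orbits in $\Omega$ with $\varepsilon^4\le m_0\le\varepsilon^3$ and $E_0\to b\in[0,E_c)$. Let $n$ be the first time with $m_n>\varepsilon^3$, and put $A=A(b)$.*

1. *We have $E_n\to A$ and $\varepsilon n=T(E_0)+O(\varepsilon L)$. In the coordinates $(\varepsilon\log m,E)$,*
$$
DF^n\to\begin{pmatrix}1&K\\0&e^{-T(b)}\end{pmatrix},\qquad K=\frac{\ell(A)-\ell(b)}{\overline E-b}.
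$$

2. *Let $1<\mu_1<\lambda(A)$ and let $\delta>0$ be sufficiently small; the same $\delta$ serves for all nearby $b$. Let $k$ be the first time with $m_k>\delta$. Then $k-n=O(L)$, and $m_{t+1}\ge\mu_1m_t$ for $n\le t<k$. Along a subsequence, $(m_{k+t},E_{k+t},\chi_{k+t})$ converges for each $t\in\mathbb Z$, and the limit is a limiting burst from $A$.*

*The same holds with $\chi_t\equiv1$ in (2), the limit then being a free burst.*

*Proof.* For $t\le\min\{n,(T(b)+1)/\varepsilon\}$, equations (2) and (8) give

$$
E_t=\overline E-(\overline E-E_0)e^{-\varepsilon t}+O(\varepsilon),\qquad
\varepsilon\log\frac{m_t}{m_0}=\Phi(E_t)-\Phi(E_0)+O(\varepsilon).
$$

The last expression would be positive and bounded away from zero for $\varepsilon t$ near $T(b)+1$. So $n$ occurs earlier. At time $n$ we have $\Phi(E_n)=\Phi(E_0)+O(\varepsilon L)$. Moreover $E_{n-1}>E_c$, because $m_n>m_{n-1}$. Since $\Phi'(A)>0$, the claims about $E_n$ and $n$ follow.

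In the scaled coordinates, the Jacobian at a time $t<n$ is

$$\begin{pmatrix}1&\varepsilon\ell'(E_t)\\0&1-\varepsilon\end{pmatrix}+O(\varepsilon^2).$$

The errors contribute $O(\varepsilon)$ to the product. Its upper right entry is thus $\varepsilon\sum_{t<n}\ell'(E_t)(1-\varepsilon)^t+O(\varepsilon)$, a Riemann sum converging to $K$. This proves statement 1.

Choose $d>0$ such that $f(m,E)\ge\mu_1m$ when $m\le d$ and $|E-A|\le d$. Take $\delta\le d\min\{1,(\mu_1-1)/2\}$. While this growth lasts, the energy spent since time $n$ is at most $m_t/(\mu_1-1)$, and the energy recovered is $O(\varepsilon L)$. By induction, growth lasts until $k$, and $|E_t-A|\le Cm_t+o(1)$ for $n\le t\le k$. By (8), $k-n\to\infty$, and $m_{k+t}$ stays away from zero for each fixed $t$. A diagonal subsequence gives the limiting burst. $\square$

**Lemma 4.** *Fix all parameters except $\varepsilon$, an integer $N\ge1$ and $d>0$. For small $\varepsilon$:*

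1. *A paid step $t$ immediately preceded by $N$ unpaid steps satisfies $0\le E_t-m_t\le E_{t+1}\le2r/N$.*
2. *An orbit with infinitely many paid steps, and with $m_t\ge d$ for all large $t$, has infinitely many such steps.*

*Proof.* Let $x_j$ be the iterates of $m_{t-N}$ under $f(\cdot,E_{t-N})$. They are monotone. If they decrease, concavity gives $\partial_mf\le x_{j+1}/x_j\le1$ on $[x_j,x_{j-1}]$, so the decrements do not increase. In either case $x_{N-1}-x_N\le r/N$. Since $m_{t-N+j}=x_j+O(\varepsilon)$ for $j\le N$, and $E_{t-1}<m_{t-1}$,

$$E_{t+1}\le m_{t-1}-m_t+2\varepsilon\overline E\le r/N+O(\varepsilon).$$

The other inequalities in statement 1 follow directly from (2).

The energy spent in $n$ steps is at most $\overline E+\varepsilon\overline En$. In statement 2, paid steps therefore have upper density at most $\varepsilon\overline E/d<1/N$. Hence infinitely many gaps between them contain at least $N$ unpaid steps. $\square$

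### Proof of Proposition 1

Write $a=E_c$, $A=A(0)$ and $T=T(0)$, and take $K$ from Lemma 3 with $b=0$. Up to factors $1+O(a)$, the numbers $A$, $T$ and $K$ equal $2a$, $2a/\overline E$ and $2\alpha a/\overline E$. Define

$$\Sigma=\{\varepsilon^4\le m\le\varepsilon^3,\ 0\le E\le\sqrt\varepsilon\},$$

and let $\mathcal B$ be the set of points whose orbits meet $\Sigma$.

*Step 1: draining the store.* If $E_t\le2m_t$, then $E_{t+1}\le m_t+\varepsilon\overline E$. By (13),

$$E_t\le2m_t,\quad m_t\ge5\varepsilon\overline E\quad\Longrightarrow\quad E_{t+1}\le2m_{t+1}.\tag{16}$$

Suppose that at some time

$$E_t\le\min\{2m_t,a/2\},\qquad m_t>\varepsilon^3.\tag{17}$$

For the next $O(L)$ steps the energy stays below $3a/4$. So $m$ is multiplied at each step by at most $\lambda(3a/4)<1$, and it reaches $[\varepsilon^4,\varepsilon^3]$ in $O(L)$ steps. When $m$ is first below $5\varepsilon\overline E$, we have $E\le10\varepsilon\overline E$ by (16). Afterwards $E$ gains only $O(\varepsilon L)$. Thus (17) implies geometric decay of $m$ until the orbit enters $\Sigma$.

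*Step 2: one cycle.* Take any sequence $\varepsilon\to0$ and any initial points in $\Sigma$. Pass to a subsequence as in Lemma 3. By Lemma 2, condition (17) holds at time $k+\tau$ for small $\varepsilon$. The orbit therefore returns to $\Sigma$ at the first time $n'>n$ with $m_{n'}\le\varepsilon^3$, and $n'-n=O(L)$. We call the passage from $0$ to $n'$ a *cycle*.

Move the time origin to $k$. Throughout the burst we then have $m_t\le C\rho^{|t|}$ for some $\rho<1$. Let $B$ be the product of the matrices (3) over the burst, and let $\beta=\max_{[0,\overline E]}\ell'$. A tangent vector $(\xi_t,\eta_t)$ obeys

$$|\xi_{t+1}|\le|\xi_t|+\beta|\eta_t|,\qquad |\eta_{t+1}|\le|\eta_t|+m_t|\xi_t|.$$

Use the norm $|\xi|+\beta(1+|t|)|\eta|$ for $t\le0$, and the norm $\max\{|\xi|/(\beta(1+t)),|\eta|\}$ for $t\ge0$. Each step increases the relevant norm by a factor of at most $1+\beta(1+|t|)m_t$. The product of these factors is bounded, so $B=O(L^2)$.

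For the vector starting as $(1,0)$, the same bounds show that $\eta_t$ is bounded, that $\xi_t$ is bounded for $t\le0$, and that $|\xi_t|\le C(1+t)$ for $t\ge0$. Substituting these into (3) gives

$$
|\xi_t-1|+|\eta_t|\le C\rho^{|t|}\quad(t\le0),\qquad
|B_{21}-\eta_t|\le C\sum_{s\ge t}(1+s)\rho^s+C\varepsilon L\quad(t\ge0).
$$

Along a further subsequence, $(\xi_t,-\eta_t)$ therefore converges to a solution of (14) of the kind in Lemma 2, and $B_{21}\to-v_\infty$.

Passing to the coordinates $(\varepsilon\log m,E)$ divides $B_{21}$ by $\varepsilon$ and multiplies $B_{12}$ by $\varepsilon$. By Lemma 3, the Jacobian $\mathcal M$ of the whole cycle satisfies

$$
\varepsilon\mathcal M\to-v_\infty\begin{pmatrix}0&0\\1&K\end{pmatrix},\qquad v_\infty K=\Gamma(1+O(a)).\tag{18}
$$

The original sequence was arbitrary. Hence, for small $\varepsilon$, every point of $\Sigma$ starts a cycle of length $(T+O(\sqrt\varepsilon))/\varepsilon$. Moreover, $\varepsilon\mathcal M$ is uniformly close to the compact family of matrices described in (18).

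*Step 3: statements 2 and 3.* In the scaled coordinates, use the norm $\max\{|\xi|/(aK),|\eta|\}$ and the cone $|\xi|\le aK|\eta|$. If $\varepsilon\mathcal M$ is close enough to the family (18), then:

- $\mathcal M$ preserves the cone;
- it stretches vectors in the cone by at least $(1-Ca)\Gamma/\varepsilon$;
- its norm is at most $(1+Ca)\Gamma/\varepsilon$.

For fixed $\varepsilon$, cycles have bounded length, so $m\ge m_{\min}>0$ along them. Changes of coordinates and incomplete cycles therefore do not affect the exponents. Neither does the initial passage to $\Sigma$, since all Jacobians are invertible. Dividing by the cycle length proves (6), because $a/T$ is bounded and $\sqrt\varepsilon L\to0$.

During a cycle, $m_t$ and $E_t$ are $O(a)$. By (3),

$$\log\det J_t=\chi_tm_t(\alpha+O(a))-m_t\big(\tfrac1{2r}+O(a)\big)-\varepsilon(1+O(a)).$$

By Lemma 2 and the geometric bound in Step 2, the sum over a cycle is $2a(\Delta+O(a))$. The average per step is $\varepsilon\overline E(\Delta+O(a))$, which proves statement 3.

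*Step 4: statement 4.* Fix $\varepsilon$ and a segment in $\Sigma$ on which $m$ is constant. Suppose that two orbits from this segment remain within $\delta<m_{\min}/2$ of each other up to time $N$. They use the same branches before $N$, since otherwise their energies would differ by at least $m_{\min}-\delta$ one step later.

Their difference thus evolves by averaged Jacobians of these branches. As $\delta\to0$, the averages approach the Jacobians along the first orbit, uniformly. For small $\delta$, the cone estimate of Step 3 applies to the difference. The initial distance is then at most $C_\varepsilon e^{-N\Lambda_*}$, where $\Lambda_*$ is the lower bound in statement 4. So the segment contains $(N+1,\delta)$-separated sets with at least $c_\varepsilon e^{N\Lambda_*}$ points.

*Step 5: almost every orbit has infinitely many unpaid steps.* Let $Z$ be the set of points all of whose steps are paid. Choose $\theta$ with $1/\overline E<\theta<\ell'(0)-1/(2r)$. On a paid step,

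$$
\begin{aligned}
\log\det J_t+\theta(E_{t+1}-E_t)
={}&m_t\Big(\ell'(E_t)-\frac{\lambda(E_t)}{2r}-\theta+O(m_t+\varepsilon)\Big)\\
&+\varepsilon\big(\theta(\overline E-E_t)-1+O(\varepsilon)\big).
\end{aligned}
$$

There are $\delta_0,c>0$, independent of $z$ near $\overline z_4$, such that this is at least $c\varepsilon$ when $m_t\le E_t\le\delta_0$ and $\varepsilon$ is small.

We claim that $E<\delta_0$ on $Z$. Choose $\mu_0>1$ and $\delta_1>0$, again independent of $z$ near $\overline z_4$, such that

$$f(m,E)\ge\mu_0m\quad\text{for }m\le\delta_1,\ E\ge\delta_0/2,\qquad \frac{\delta_1\mu_0}{\mu_0-1}\le\frac{\delta_0}2.$$

An orbit starting with $E\ge\delta_0$ spends at most $\delta_0/2$ while $m\le\delta_1$, so it reaches $m>\delta_1$. From then on, $m$ dominates the iterates of $\delta_1$ under $f(\cdot,0)$.

At $z=\overline z_4$ we have $f(m,0)=m-O(m^2)$, so these iterates have infinite sum. Some fixed number $N$ of them therefore has sum greater than $2\overline E$ for all $z$ near $\overline z_4$. If $\varepsilon N\le1$, the corresponding $N$ steps cannot all be paid. This proves the claim.

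The paid branch is injective. Indeed, if two distinct points have the same next energy, the one with larger $m$ also has larger $E$, and hence larger $f$. Consider the finite measure

$$d\nu=m^{\varepsilon^2}e^{\theta E}\,d(\log m)\,dE.$$

By the estimate above and (13), the Jacobian of $F$ with respect to $\nu$ is at least $e^{c\varepsilon/2}$ on $Z$. Since $F(Z)\subset Z$,

$$\nu(Z)\ge\nu(F(Z))\ge e^{c\varepsilon/2}\nu(Z).$$

Thus $Z$ is null. Both branches are local diffeomorphisms, so all preimages of $Z$ are null too.

*Step 6: statement 1.* Suppose an orbit has only finitely many paid steps. Then $E_t\to\overline E$, and monotone comparison gives $m_t\to M(\overline E)$. This requires $\overline E\le M(\overline E)<r$.

It remains to show that an orbit with infinitely many steps of both kinds meets $\Sigma$. At an unpaid step $t\ge1$,

$$m_t>E_t\ge\varepsilon\overline E-m_{t-1}\ge\varepsilon\overline E-\tfrac53m_t,$$

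so $m_t>\varepsilon^3$. By (16), the inequality $E\le2m$ persists for as long as $E>a/2$, and it forces $m>a/4$ during that time. If there is a first $s\ge t$ with $E_s\le a/2$, then (17) holds at $s$, and the orbit meets $\Sigma$. Otherwise $E_s>a/2$ and $m_s>a/4$ for all $s\ge t$. This contradicts Lemma 4 with $d=a/4$ and $2r/N<a/2$. $\square$

### Proof of Proposition 2

Now $\lambda>1$ on $[0,\overline E]$. On the curve $m=M(E)$, we have $0<\partial_mf<1$ and

$$M'=\frac{\partial_Ef}{1-\partial_mf}>0.$$

Comparison with $f(\cdot,0)$ shows that every orbit eventually stays in $m\ge d:=M(0)/2$.

If only finitely many steps are paid, the orbit tends to $(M(\overline E),\overline E)$. Its Jacobians tend to a triangular matrix whose spectral radius is $1-\varepsilon$ for small $\varepsilon$. The claim follows in this case.

Otherwise, by Lemma 4, some late paid step leaves $E\le d/2$. At least $d/(2\varepsilon\overline E)$ unpaid steps follow, so the lemma applies again at the next paid step. The rest of the orbit thus consists of blocks, each with $n\ge d/(2\varepsilon\overline E)$ unpaid steps and then one paid step. Number the steps of a block $0,\dots,n$. Since $N$ in Lemma 4 is arbitrary, all blocks after the first satisfy, uniformly,

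$$E_0=o(1),\qquad E_n-m_n=o(1).$$

The iterates of $f(\cdot,E)$ converge to $M(E)$ uniformly on $[d,r]\times[0,\overline E]$. Comparing the orbit with a large fixed number of these iterates gives two facts. First, $\partial_mf\le\rho<1$ after a bounded number of steps of the block. Second, $m_j=M(E_j)+o(1)$ for $\varepsilon^{-1/2}\le j\le n$.

Let $E_*$ be a limit point of $E_n$ as $\varepsilon\to0$. Then $M(E_*)=E_*>0$. The earlier steps are unpaid, and their energies fill $[0,E_*]$ in the limit. So $M(E)\ge E$ on that interval, and consequently

$$0<M'(E_*)\le1.$$

In the coordinates $(m,E)$, the unpaid Jacobians are upper triangular. Divide their product by $(1-\varepsilon)^n$. Its upper left entry tends to zero. Its upper right entry is a geometrically dominated sum, which tends to $\partial_Ef/(1-\partial_mf)=M'(E_*)$. Including the paid step, the normalized Jacobian of the block tends to

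$$
\begin{pmatrix}\partial_mf&\partial_Ef\\-1&1\end{pmatrix}
\begin{pmatrix}0&M'(E_*)\\0&1\end{pmatrix}
=\begin{pmatrix}0&M'(E_*)\\0&1-M'(E_*)\end{pmatrix}.
$$

In the norm $\max\{|\delta m|/2,|\delta E|\}$, this matrix has norm at most $\max\{1/2,1-\min M'\}<1$. For small $\varepsilon$, each block therefore has norm at most $(1-\varepsilon)^{n+1}$. An incomplete block of length $j$ has norm at most $C(1-\varepsilon)^j$. Hence $\Lambda^+\le\log(1-\varepsilon)$. $\square$

### Proof of Proposition 3

*Final energy.* Along an $F_0$-orbit with $m>0$, the energy decreases to a limit $\mathcal E(m,E)$. This limit is finite, because $m$ decays geometrically once $E<E_c$. Thus $\sum m_t<\infty$.

Moreover, $\mathcal E<E_c$. Otherwise $m_{t+1}\ge m_t(1-Cm_t)$ for all $t$, and summability would prevent $m_t$ from tending to zero. The eventual geometric decay persists in a complex neighbourhood of the data. So $\mathcal E$ is real-analytic in $(m,E,z,r)$.

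For $A>E_c$, the fixed point $(0,A)$ has multipliers $1$ and $\mu=\lambda(A)$. Let $P(A,u)$ be its unstable curve, with tangent $(1,-1/(\mu-1))$ at $u=0$. The free bursts from $A$ are the sequences $P(A,\mu^tu)$ with $u>0$. The function

$$G(A,u)=\mathcal E(P(A,u))$$

is analytic and satisfies $G(A,\mu u)=G(A,u)$. Its extrema $G_\pm$ are therefore attained, and they are continuous in $(z,r,A)$. Near $u=0$, the curve is a graph $E=\varphi_A(m)$.

*A rectangle.* Put $A=A(b)$. By (7), there are $u_0<u_1<\mu u_0$ with $G(A,u_0)>b>G(A,u_1)$ and with $G>b/2$ between them. Choose $\mu_1\in(u_1/u_0,\mu)$ and a small $\delta$ as in Lemma 3. Divide $u_0$ and $u_1$ by a high power of $\mu$. The arc between them becomes the graph of $\varphi_A$ over an interval $[m_*,m^*]$, with $m^*<\delta$ and $m^*<\mu_1m_*$. Set

$$Q=\{m_*\le m\le m^*,\ |E-\varphi_A(m)|\le d\}.$$

Choose $d>0$ and then $\zeta>0$ so small that:

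- $Q\subset\Omega$ and $\mathcal E>b/2$ on $Q$;
- $\mathcal E>b+\zeta$ on the side $m=m_*$, and $\mathcal E<b-\zeta$ on the side $m=m^*$;
- for $|b'-b|\le\zeta$, Lemma 3 applies with this $\delta$, and $|\varphi_{A(b')}-\varphi_A|<d/2$ on $[m_*,m^*]$.

Finally, take $0<c_0<\min\{T(b-\zeta)-T(b),\,T(b)-T(b+\zeta)\}$.

*Stretching.* We use the method of stretching along paths [10, 12]. Let $\widehat F$ be the continuous map obtained from (2) by setting $\chi\equiv1$. A *crossing* is a path in $Q$ joining the two sides just mentioned. We claim that, for small $\varepsilon$ and $|\varepsilon n-T(b)|\le c_0$, every crossing has a subpath that $\widehat F^n$ maps to a crossing.

First restrict to a subpath on which $b'=\mathcal E$ stays in $[b-\zeta,b+\zeta]$ and runs from one endpoint to the other. Each orbit from this subpath stays close to its $F_0$-orbit for any fixed number of steps, after which $m$ decays geometrically. Uniformly, it reaches $\varepsilon^4\le m\le\varepsilon^3$ in $O(L)$ steps, with energy $b'+o(1)$. Lemma 3 then applies.

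Put $n_0=\lfloor T(b+\zeta)/(2\varepsilon)\rfloor$, a time at which all these orbits are silent. The function $\widehat m=\max_{n_0\le t\le n}m_t$ is continuous along the subpath. It is at most $\varepsilon^3$ at the end where $b'=b-\zeta$, and it exceeds $\delta$ at the other end. Restrict further so that $\widehat m$ stays in $[m_*,m^*]$ and runs between its endpoints.

On this subpath, time $n$ lies in the growth phase of Lemma 3. Hence $\widehat m=m_n$ and $m_{n-1}\le m^*/\mu_1<m_*$. Convergence to a free burst also gives $E_n=\varphi_{A(b')}(m_n)+o(1)$. This proves the claim.

There is no earlier onset. Indeed, energy decreases while $m>\varepsilon\overline E$. In that range, monotonicity of $f$ shows that $m$ keeps falling once it has started to fall. By the time $m\le\varepsilon\overline E$, it is already decaying geometrically.

*Orbits and entropy.* Apply the claim successively with $n_1,n_2,\dots$. The nested compact parameter intervals have a common point, whose orbit has the prescribed onsets. Its energy stays above $b/3$. Therefore $E_t-m_t\ge E_{t+1}-\varepsilon\overline E>0$, and it is an orbit of $F$ with only paid steps.

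Now use only even $n_j$. At least $c_0/(2\varepsilon)$ values are available. If two sequences first differ at index $j$, then at the earlier of their $j$-th onsets one orbit has $m\ge m_*$ and the other has $m\le m_*/\mu_1$. Thus

$$h(F)\ge\frac{\varepsilon}{T(b)+c_0}\log\frac{c_0}{2\varepsilon}.$$

Since $c_0$ may be taken arbitrarily small, the entropy bound follows. $\square$

### Proof of Proposition 4

Openness follows from the continuity of $A$ and $G_\pm$.

*The final energy depends on the phase.* We first find one case with $G_-<G_+$. Fix $A$, set $r=z^3$, and let $z\to\infty$. Then $\lambda\asymp z$ on $[A-1,A]$. Along $P(A,u)$, the spent energy $A-E$ is continuous, starts at zero, and takes values exceeding $A-E_c>1$.

Choose a free burst with $E_0=A-1$. For $t<0$ we have $m_t\le1$, and the growth factors are of order $z$. Hence $m_{-1}\asymp1$, $m_0\asymp z$ and $m_1\asymp z^2$. This burst spends at least $cz^2$.

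By continuity, there is also a free burst with $E_0=A-\sqrt z$. It has $m_0\le\lambda(A)m_{-1}\le Cz^{3/2}$ and $\lambda(E_0)\le Cze^{-2w\sqrt z}\le1/2$. It therefore spends at most $\sqrt z+2m_0=O(z^{3/2})$.

For large $z$ these totals differ. So, for some fixed $u,u'>0$, the analytic function $G(A,u)-G(A,u')$ is not identically zero on the connected domain $\{(z,r,A):\lambda(A)>1\}$. Its zero set is null. By Fubini's theorem and analyticity in $A$, the set

$$S=\{A>E_c:G_-(A)=G_+(A)\}$$

is countable for almost every $(z,r)$. Call such pairs *typical*. Note that $S$ and $G_\pm$ do not depend on $\overline E$.

*Statement 1.* Let $(z,r)$ be typical, with $\Delta>0$ and $G_+(A(0))>0$. By (10), $G_+(A(b))<b$ for $b$ close to $E_c$. Thus

$$b^*=\sup\{b\in[0,E_c):G_+(A(b))>b\}$$

lies in $(0,E_c)$ and satisfies $G_+(A(b^*))=b^*$. If $A(b^*)\notin S$, then (7) holds for some $b$ close to $b^*$.

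Otherwise, $(b^*,A(b^*))$ is one of the countably many pairs $(G_+(A),A)$ with $A\in S$. Each pair $(b,A)$ satisfies (5) for at most one $\overline E$, because

$$
(\overline E-E_c)\big(\Phi(A)-\Phi(b)\big)=\int_b^A\ell(x)\,dx+\int_b^A\frac{\ell(x)(x-E_c)}{\overline E-x}\,dx
$$

is strictly decreasing in $\overline E$. So only countably many $\overline E$ are exceptional for each typical pair. Fubini's theorem proves statement 1.

*Statement 2.* Take a triple with $\Delta=0$. Choose $\overline E_-<\overline E<\overline E_+$ arbitrarily close to $\overline E$. Then $\Delta<0$ at $\overline E_-$ and $\Delta>0$ at $\overline E_+$. Replace $(z,r)$ by an arbitrarily close typical pair that preserves these signs.

Choose $A\notin S$ close to $E_c$. For $\overline E'\in[\overline E_-,\overline E_+]$, let $b(\overline E')\in(0,E_c)$ be the energy whose exit value is $A$. By (10),

$$b(\overline E_-)<G_-(A)<G_+(A)<b(\overline E_+).$$

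By continuity, (7) holds at some intermediate value $\overline E'$. $\square$

## References

1. C. Baesens (1991). Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D, 53, 319–375.
2. X. Cabré, E. Fontich, R. de la Llave (2003). The parameterization method for invariant manifolds I, II. Indiana Univ. Math. J., 52, 283–328 and 329–360.
3. M. Courbage, V.I. Nekorkin, L.V. Vdovin (2007). Chaotic oscillations in a map-based model of neural activity. Chaos, 17, 043109.
4. P. De Maesschalck, S. Schecter (2016). The entry–exit function and geometric singular perturbation theory. J. Differential Equations, 260, 6697–6715.
5. M. Engel, C. Kuehn (2018). Discretized fast-slow systems near transcritical singularities. arXiv:1806.06561.
6. B. Fiedler, J. Scheurle (1996). Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. Mem. Amer. Math. Soc., 119(570).
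7. M.W. Hirsch, C.C. Pugh, M. Shub (1977). Invariant Manifolds. Lecture Notes in Mathematics 583, Springer.
8. T.-H. Hsu, G.S.K. Wolkowicz (2018). A criterion for the existence of relaxation oscillations with applications to predator-prey systems and an epidemic model. arXiv:1811.08307.
9. S. Jelbart, C. Kuehn (2022). Discrete geometric singular perturbation theory. arXiv:2201.06996.
10. J. Kennedy, J.A. Yorke (2001). Topological horseshoes. Trans. Amer. Math. Soc., 353, 2513–2530.
11. F.J. Muñoz, J.C. Nuño, L. Meacci (2026). Round-based contagion generates chaos from oscillatory dynamics: a two-stage contagion map. arXiv:2611.08353.
12. D. Papini, F. Zanolin (2004). On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations. Adv. Nonlinear Stud., 4, 71–91.
13. A. Rényi (1957). Representations for real numbers and their ergodic properties. Acta Math. Acad. Sci. Hungar., 8, 477–493.
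14. I.Y. Tyukin, D. Iudin, F. Iudin, T. Tyukina, V. Kazantsev, I. Muhina, A.N. Gorban (2018). Simple model of complex dynamics of activity patterns in developing networks of neuronal cultures. arXiv:1812.09611.
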